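\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Order-optimal Settling Time of Circular Formations using Bearing-only Measurements:\\ Local and Convex Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast $n$ vehicles on a ring can attain prescribed angles when each vehicle measures only the local bearings of its two neighbors. The benchmark is the minimum time $\rho/v$ of a centralized controller with speed limit $v$, where $\rho$ is the smallest displacement that realizes the angles. Zhao et al.\ proved that a sign law converges in finite time from sufficiently small errors if no target angle is $0$ or $\pi$. We give an explicit region of attraction and time bound for their law. For the regular $n$-gon, these cover position errors of order $1/n$ times the spacing, where the original estimate covers $O(n^{-5})$. A normalized law also admits target angles equal to $\pi$. It is collision-free and within a factor $O(\Lambda/\sigma)$ of the minimum time whenever $\rho$ is at most $\sigma/(10\Lambda)$ times the smallest inter-vehicle distance. Here $\Lambda$ measures the total curvature of the target and $\sigma$ its sharpest angle. For convex targets, a one-sided law converges from every convex initial formation of the same orientation, and no inter-vehicle distance ever decreases. Its settling time is within a factor of the minimum that is large but depends only on $\sigma$.
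\end{abstract}

\begin{IEEEkeywords}
Bearing-only measurement; collision avoidance; finite-time stability; minimum time; total variation flow
\end{IEEEkeywords}

\section{Introduction}
A camera tells a vehicle in which direction its neighbors lie, but not how far away they are. If the vehicles also lack a common frame and a communication link, the natural quantity to control is the angle between two neighbors. Basiri, Bishop and Jensfelt \cite{basiri} stabilized triangles in this setting by moving each vehicle along the bisector of its angle. Zhao, Lin, Peng, Chen and Lee treated rings of any size, with continuous laws in \cite{zhaoSCL} and with a sign law in \cite{zhao}. Our starting point is \cite[Theorem 1]{zhao}: the angle errors are locally finite-time stable, provided that no target angle is $0$ or $\pi$ and the initial positions are distinct.

Chen et al.\ \cite{chenACC} used bisector motion for triangles and convex polygons, and proposed holding one vehicle fixed. Much of the later work concerns angle rigidity and graphs richer than a ring \cite{jing,chenTAC}. Global or almost global convergence is available with more information, such as relative positions \cite{li} or a common orientation \cite{zelazo}.

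A finite settling time need not be a short one. Suppose that the angles can be realized by moving every vehicle through a distance of at most $\rho$, and by no less. A centralized controller that knows all positions and has speed limit $v$ then needs time $\rho/v$. We know of no published comparison between this minimum and the settling time of a bearing-only law on a ring.

Collision avoidance is tied to the same question. The argument of \cite{zhao} is to finish before any two vehicles can meet, so a weak time bound gives a small region of attraction. For the regular $n$-gon with spacing $d$, that argument covers only position errors of size $O(d/n^5)$; see Remark~\ref{rem:compare}.

We prove the following results, where $d$ is the smallest initial inter-vehicle distance. The target enters through a total curvature $\Lambda$, which is at most $2+2\pi$ for convex targets, and through $\sigma=\min_i\sin(\theta_i^*/2)$, where $\theta_i^*$ are the target angles.
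\begin{enumerate}
\item For the law of \cite{zhao}, under the same assumption on the target, we obtain an explicit region and time bound (Theorems~\ref{thm:main} and~\ref{thm:explicit}). On the regular $n$-gon the region contains all position errors up to order $d/n$. This order is sharp for a family of nearly regular targets.
\item A normalized law needs only $\theta_i^*\ne0$. If $\rho\le\sigma d/(10\Lambda)$, it stops at the target within time $2\Lambda\rho$, without collisions (Theorem~\ref{thm:explicit}).
\item If the target and the initial formation are convex and have the same orientation, a one-sided law needs no smallness condition. It never decreases any inter-vehicle distance. Its settling time is at most $C(\sigma)$ times the minimum time of the given instance, for all $n$ and all edge lengths (Theorem~\ref{thm:convex}).
\end{enumerate}
For nonconvex formations our results are local, and our value of $C(\sigma)$ is crude.

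The proofs use the fact that the edge directions follow a total variation flow whose weights are the moving edge lengths. With fixed weights, the motion of flat pieces and the relation between extinction time and a dual norm are well understood \cite{bonforte,bungert}. Our Lyapunov function is modeled on that dual norm. The new steps are to control it while the polygon deforms and to bound it by $\rho$, with no explicit dependence on $n$.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:problem} states the problem and the control laws. Section~\ref{sec:analysis} proves the convergence results. Section~\ref{sec:examples} examines their sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. The matrix $R(\alpha)$ is the counterclockwise rotation of the plane by $\alpha$, and $x^\perp=R(\pi/2)x$. A nonzero vector has \emph{direction} $\alpha$ if it is a positive multiple of $[\cos\alpha,\sin\alpha]^\T$.

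\subsection{Circular Graphs}
Vertices and edges are indexed modulo $n$, and edge $i$ joins vertices $i$ and $i+1$. An \emph{arc} is a nonempty proper set $A=\{j,\dots,k-1\}$ of consecutive edges. Its end vertices $j$ and $k$ are distinct, and its complement is also an arc.

\subsection{Nonsmooth Analysis}
A solution of $\dot x\in F(x)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.).

\begin{lemma}[{\cite[\S7]{filippov}}]\label{lem:exist}
Let $F$ be upper semicontinuous on an open set $\cD$, with nonempty compact convex values. A solution starts from every point of $\cD$. Every solution extends to a maximal one, which is defined for all $t\ge0$ or leaves every compact subset of $\cD$.
\end{lemma}

Below, solutions are taken to be maximal.

\begin{lemma}\label{lem:max}
Let $f$ be the maximum of finitely many absolutely continuous functions $f_p$. Then $f$ is absolutely continuous, and for a.e.\ $t$ we have $\dot f(t)=\dot f_p(t)$ for every $p$ with $f_p(t)=f(t)$.
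\end{lemma}
\begin{IEEEproof}
Absolute continuity is preserved by finite maxima. If $f$ and $f_p$ are differentiable and equal at $t$, then $f-f_p\ge0$ has a minimum there, so its derivative vanishes.
\end{IEEEproof}

\section{Problem Statement}\label{sec:problem}

\subsection{Angle-constrained Circular Formation}
Let $z_i\in\mathbb{R}^2$ be the position of vehicle $i$, where $1\le i\le n$ and $n\ge3$. Put $e_i=z_{i+1}-z_i$, $l_i=\|e_i\|$ and $g_i=e_i/l_i$. The perimeter is $L=\sum_il_i$, and an arc $A$ has length $L_A=\sum_{i\in A}l_i$. Vehicle $i$ is a single integrator that measures $g_i$ and $-g_{i-1}$ in its own frame. As in \cite{zhao}, its angle $\theta_i\in[0,2\pi)$ is defined by $g_i=R(\theta_i)(-g_{i-1})$.

The target angles are $\theta_i^*$, and the errors are $\delta_i=\theta_i-\theta_i^*$. Let $\cT$ be the set of formations with $l_i>0$ and $\delta_i=0$ for all $i$. Quantities belonging to a formation $z^*\in\cT$ carry a star. The following assumption is in force throughout.

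\begin{assumption}\label{ass}
The set $\cT$ is nonempty, and $\theta_i^*\ne0$ for all $i$.
\end{assumption}

Collinear triples with $\theta_i^*=\pi$ are allowed. The excluded case is the one in which one neighbor hides the other. We work in the open set
\[
\cD=\Big\{z:\ l_i>0\text{ and }\theta_i\ne0\text{ for all }i,\ \sum_i\theta_i=\sum_i\theta_i^*\Big\}.
\]
The condition on the angle sum is also used in \cite{zhao}. It is an open condition because the sum lies in $n\pi+2\pi\mathbb{Z}$. Define
\[
\Lambda=2+\sum_{i=1}^n2\Big|\cos\frac{\theta_i^*}2\Big|,\qquad \sigma=\min_i\sin\frac{\theta_i^*}{2},
\]
\[
\rho(z)=\inf_{z^*\in\cT}\max_i\|z_i-z_i^*\|,\qquad d(z)=\min_{i\ne j}\|z_i-z_j\|.
\]
Every $\theta_i^*$ lies in $[2\sigma,2\pi-2\sigma]$.

A subscript $0$ on $\rho$, $d$, $L$ and on the functions $\omega$, $V$ below denotes the value at $z(0)$. The \emph{settling time} $T$ is the first time at which $z(t)\in\cT$. Any controller with speeds at most $v$, whatever information it uses, satisfies
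\begin{equation}\label{eq:opt}
T\ge\rho_0/v .
\end{equation}
Straight-line motion comes arbitrarily close to this bound if collisions are ignored.

\subsection{Control Laws}
All our laws move vehicle $i$ along the bisector of its angle:
\begin{equation}\label{eq:bis}
\dot z_i=u_ib_i,\qquad b_i=\frac{g_{i-1}^\perp+g_i^\perp}{1+g_{i-1}^\T g_i},\qquad u_i\in\mathbb{R}.
\end{equation}
The vector $b_i$ is the vertex velocity in the straight skeleton construction \cite{skeleton}. Since $g_{i-1}^\T g_i=-\cos\theta_i$ and $g_{i-1}^\T g_i^\perp=\sin\theta_i$,
\begin{equation}\label{eq:b}
b_i^\T g_{i-1}^\perp=b_i^\T g_i^\perp=1,\qquad
b_i^\T g_{i-1}=-b_i^\T g_i=\cot\frac{\theta_i}2,\qquad
\|b_i\|=\frac1{\sin(\theta_i/2)} .
\end{equation}
Moreover, $g_i-g_{i-1}=-\sin\theta_i\,b_i$. The law of \cite{zhao} is $\dot z_i=\sgn(\varepsilon_i)(g_i-g_{i-1})$ with $\varepsilon_i=\cos\theta_i-\cos\theta_i^*$. In the form \eqref{eq:bis}, it reads
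\begin{equation}\label{eq:Z}
u_i=-\sin\theta_i\,\sgn(\varepsilon_i).
\end{equation}
We also study a normalized law, in which one vehicle is held fixed as in \cite{chenACC},
\begin{equation}\label{eq:P}
u_1=0,\qquad u_i=\sgn(\delta_i)\quad(i\ne1),
\end{equation}
and the one-sided law
\begin{equation}\label{eq:O}
u_i=1\ \text{ if }\delta_i>0,\qquad u_i=0\ \text{ otherwise}.
\end{equation}
These laws use no distances, communication, memory or common frame. Laws \eqref{eq:P} and \eqref{eq:O} use the signed angle, so each vehicle must tell its two neighbors apart and know the counterclockwise sense.

At a discontinuity we allow all intermediate values. Thus $\sgn(0)$ is replaced by $[-1,1]$, and \eqref{eq:O} allows $u_i\in[0,1]$ when $\delta_i=0$. The resulting inclusions contain all Filippov and Carath\'eodory solutions. More generally, a \emph{bisector law} is \eqref{eq:bis} with $u\in U(z)$, where $U$ is upper semicontinuous on $\cD$ with nonempty compact convex values. We use two properties, with constants $\kappa,v>0$:
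\begin{align}
u_j-u_k&\ge\kappa\quad\text{whenever }\delta_j>0>\delta_k,\label{eq:margin}\\
\|u_ib_i\|&\le v\quad\text{for all }i.\label{eq:speed}
\end{align}
Laws \eqref{eq:P} and \eqref{eq:O} satisfy \eqref{eq:margin} with $\kappa=1$ on all of $\cD$.

\subsection{Error Dynamics}
Choose directions $\phi_i$ of the edges $e_i$, for $i\in\mathbb{Z}$, such that $\phi_i-\phi_{i-1}=\theta_i-\pi$. Choose $\phi_i^*$ in the same way for one reference formation in $\cT$. For $z\in\cD$, the sequence $\psi_i=\phi_i-\phi_i^*$ has period $n$, and
\[
\delta_i=\psi_i-\psi_{i-1}.
\]
Other choices, including another reference formation, add the same constant to every $\psi_i$. Hence
\[
\omega=\max_i\psi_i-\min_i\psi_i
\]
depends only on the angle errors, and $\max_i|\delta_i|\le\omega\le\frac12\sum_i|\delta_i|$. Along a solution we choose the $\psi_i$ continuously. Taking the two components of $\dot e_i$ and using \eqref{eq:b} gives
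\begin{equation}\label{eq:dyn}
l_i\dot\psi_i=u_{i+1}-u_i,\qquad
\dot l_i=u_i\cot\frac{\theta_i}2+u_{i+1}\cot\frac{\theta_{i+1}}2 .
\end{equation}

When $\omega>0$, a \emph{top arc} is an arc on which $\psi_i$ equals its maximum and which cannot be extended with this property. A \emph{bottom arc} is defined likewise with the minimum.

\begin{lemma}\label{lem:omega}
Along a solution that satisfies \eqref{eq:margin}, $\omega$ is nonincreasing. For a.e.\ $t$ with $\omega>0$, every top arc $A$ and bottom arc $B$ satisfy
\begin{equation}\label{eq:omegadot}
\dot\omega\le-\kappa\Big(\frac1{L_A}+\frac1{L_B}\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $A=\{j,\dots,k-1\}$ is a top arc, then $\delta_j>0>\delta_k$. By Lemma~\ref{lem:max}, summing the first equation of \eqref{eq:dyn} over $A$ gives
\[
L_A\frac{d}{dt}\max_i\psi_i=u_k-u_j\le-\kappa .
\]
The bottom arc is treated in the same way. Finally, $\dot\omega=0$ a.e.\ on the set where $\omega=0$.
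\end{IEEEproof}

\section{Analysis of Settling Time and Formation Behavior}\label{sec:analysis}

\subsection{Nonsmooth Lyapunov Function}
For $c\in\mathbb{R}$, let $\nu_i=\nu_i(c)$ be the unit vector with direction $\phi_i^*+c+\pi/2$. It is the normal of edge $i$ after the reference formation has been rotated by $c$. We have
\[
\nu_i^\T e_i=l_i\sin(\psi_i-c),\qquad \|\nu_{i-1}-\nu_i\|=2|\cos(\theta_i^*/2)| .
\]

\begin{lemma}\label{lem:parts}
Let $A=\{j,\dots,k-1\}$ be an arc and let $\lambda\in[0,1]$. Put $y_i=1-\lambda$ for $i\in A$ and $y_i=-\lambda$ otherwise, and let $w_i=y_{i-1}\nu_{i-1}-y_i\nu_i$. For all $\xi_1,\dots,\xi_n\in\mathbb{R}^2$,
\[
\sum_iy_i\nu_i^\T(\xi_{i+1}-\xi_i)=\sum_iw_i^\T\xi_i,\qquad\text{and}\qquad\sum_i\|w_i\|\le\Lambda .
\]
\end{lemma}
\begin{IEEEproof}
The identity is summation by parts. The bound follows from $|y_i|\le1$ and
\begin{equation}\label{eq:w}
w_j=-\lambda\nu_{j-1}-(1-\lambda)\nu_j,\quad
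w_k=(1-\lambda)\nu_{k-1}+\lambda\nu_k,\quad
w_i=y_i(\nu_{i-1}-\nu_i)\ \ (i\ne j,k).
\end{equation}
\end{IEEEproof}

Suppose that $z\in\cD$ and $\omega<\pi/2$. On $[\min_i\psi_i,\max_i\psi_i]$, the function $c\mapsto\sum_il_i\sin(\psi_i-c)$ has negative derivative. It is nonnegative at the left end and nonpositive at the right end. It therefore has a unique zero $c(z)$ there, which is locally a smooth function of $z$. With this value of $c$, define
\[
a_i=l_i\sin(\psi_i-c),\qquad F_A=\sum_{i\in A}a_i,\qquad V=\max_{A\text{ an arc}}F_A .
\]
Note that $\sum_ia_i=0$ and $|\psi_i-c|\le\omega$, so $a_i$ has the sign of $\psi_i-c$.

\begin{lemma}\label{lem:V}
If $z\in\cD$ and $\omega<\pi/2$, then $0\le V\le\min\{\Lambda\rho,\ L\omega/4\}$. Moreover, $V=0$ if and only if $z\in\cT$.
\end{lemma}
\begin{IEEEproof}
If $\omega=0$, every $a_i$ vanishes. If $\omega>0$, some $a_i$ is positive, so $V>0$.

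Fix an arc $A$. Since $\sum_ia_i=0$, we have $F_A=\sum_iy_ia_i$ for every $\lambda$. Let $z^*\in\cT$, with edge directions $\phi_i^*+c^*$, and take $\lambda=L_A^*/L^*$. Then
\[
\sum_iy_i\nu_i^\T e_i^*=\sin(c^*-c)\sum_iy_il_i^*=0 .
\]
Lemma~\ref{lem:parts} now gives
\begin{equation}\label{eq:FA}
F_A=\sum_iw_i^\T(z_i-z_i^*)\le\Lambda\max_i\|z_i-z_i^*\| .
\end{equation}
Hence $V\le\Lambda\rho$.

Next take $\lambda=L_A/L$. The numbers $\sin(\psi_i-c)$ differ from each other by at most $\omega$. Thus $F_A=\sum_iy_ia_i\le\lambda(1-\lambda)L\omega\le L\omega/4$.
\end{IEEEproof}

\subsection{Derivative of the Lyapunov Function}

\begin{lemma}\label{lem:Vdot}
Consider a solution along which $\omega<\pi/2$ and \eqref{eq:speed} holds. For a.e.\ $t$ with $V>0$, there are vehicles $j$ and $k$ with $\delta_j>0>\delta_k$ and
\begin{equation}\label{eq:Vdot}
|\dot V+u_j-u_k|\le\Lambda v\omega .
\end{equation}
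\end{lemma}
\begin{IEEEproof}
Among the arcs with $F_A=V$, choose $A=\{j,\dots,k-1\}$ with the fewest edges. By Lemma~\ref{lem:max}, we may assume $\dot V=\dot F_A$.

We have $a_j>0$ and $a_{k-1}>0$. This follows from $V>0$ if $A$ is a single edge, and from minimality otherwise. We also have $a_{j-1}\le0$ and $a_k\le0$. This follows from $\sum_ia_i=0$ if the complement of $A$ is a single edge, and from the maximality of $F_A$ otherwise. Therefore $\psi_j>c\ge\psi_{j-1}$ and $\psi_{k-1}>c\ge\psi_k$, which gives $\delta_j>0>\delta_k$.

Differentiating $a_i=\nu_i(c)^\T e_i$ yields $\dot a_i=\nu_i^\T\dot e_i-\dot c\,l_i\cos(\psi_i-c)$. At the time considered, choose
\[
\lambda=\frac{\sum_{i\in A}l_i\cos(\psi_i-c)}{\sum_{i=1}^nl_i\cos(\psi_i-c)}\in(0,1).
\]
This choice cancels the terms containing $\dot c$ in $\sum_iy_i\dot a_i$. Since $\sum_i\dot a_i=0$,
\[
\dot F_A=\sum_iy_i\dot a_i=\sum_iy_i\nu_i^\T\dot e_i=\sum_iw_i^\T\dot z_i .
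\]

For the end vertices, use $\|\nu_i-g_i^\perp\|\le|\psi_i-c|\le\omega$ together with \eqref{eq:b} and \eqref{eq:w}. This gives
\[
|w_j^\T\dot z_j+u_j|\le v\omega,\qquad|w_k^\T\dot z_k-u_k|\le v\omega .
\]
For any other $i$, the vector $\nu_{i-1}-\nu_i$ lies on the line with direction $(\phi_{i-1}^*+\phi_i^*)/2+c$. The vector $b_i$ is orthogonal to the line with direction $(\phi_{i-1}+\phi_i)/2$. These two directions differ by $|(\psi_{i-1}+\psi_i)/2-c|\le\omega$. Hence $|w_i^\T\dot z_i|\le2|\cos(\theta_i^*/2)|\,v\omega$. Adding the estimates proves \eqref{eq:Vdot}.
\end{IEEEproof}

\subsection{Main Convergence Result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $0<\eta\le\sigma$. Consider a bisector law that satisfies \eqref{eq:margin} and \eqref{eq:speed} at all $z\in\cD$ with $\omega<\eta$, and suppose that $\kappa'=\kappa-\Lambda v\eta>0$. If
\[
z(0)\in\cD,\qquad\omega_0<\eta,\qquad 2vV_0<\kappa'd_0,
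\]
then every solution has the following properties.
\begin{enumerate}[(i)]
\item The function $\omega$ is nonincreasing, and $T\le V_0/\kappa'\le\Lambda\rho_0/\kappa'$.
\item On $[0,T]$, all inter-vehicle distances are at least $d_0-2vV_0/\kappa'>0$.
\item If also $u_j-u_k\le\bar\kappa$ for all $j,k$ whenever $\omega<\eta$, then $T\ge V_0/(\bar\kappa+\Lambda v\eta)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:omega}, $\omega$ cannot increase while it is below $\eta$. So $\omega\le\omega_0<\eta\le1$ on the whole interval of existence, and every $\theta_i$ stays in $[\sigma,2\pi-\sigma]$.

Let $t_1=V_0/\kappa'$. Up to time $t_1$, each vehicle moves by at most $vt_1$, so all distances are at least $d_0-2vt_1>0$. The solution thus remains in a compact subset of $\cD$, and by Lemma~\ref{lem:exist} it exists beyond $t_1$.

Lemma~\ref{lem:Vdot} and \eqref{eq:margin} give $\dot V\le-\kappa'$ a.e.\ while $V>0$. Together with Lemma~\ref{lem:V}, this proves (i) and (ii). Under the hypothesis of (iii), Lemma~\ref{lem:Vdot} also gives $\dot V\ge-\bar\kappa-\Lambda v\eta$, which proves (iii).
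\end{IEEEproof}

The hypotheses can be replaced by a single condition on the initial positions.

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass} hold and let $d_0>0$.
\begin{enumerate}[(i)]
\item Under law \eqref{eq:P} or \eqref{eq:O}, every solution satisfies
\[
T\le2\Lambda\rho_0\qquad\text{if}\quad\rho_0\le\frac{\sigma d_0}{10\Lambda}.
\]
The speeds are then at most $v=1.12/\sigma$, so $T$ is at most $2.24\Lambda/\sigma$ times the lower bound \eqref{eq:opt}.
\item Suppose also that no $\theta_i^*$ equals $\pi$. Put $m=\min_i|\sin\theta_i^*|$ and $M=\max_i2|\cos(\theta_i^*/2)|$. Under the original law \eqref{eq:Z}, every solution satisfies
\[
T\le\frac{\Lambda\rho_0}{m}\qquad\text{if}\quad\rho_0\le\frac{m\,d_0}{10(\Lambda M+4)}.
\]
The speeds are then at most $1.11M$.
\end{enumerate}
In both cases, all inter-vehicle distances are at least $d_0/2$ on $[0,T]$.
\end{theorem}
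\begin{IEEEproof}
Take $\eta=0.41\sigma/\Lambda$ in case (i) and $\eta=0.41m/(\Lambda M+4)$ in case (ii). Since $\Lambda\ge2$ and $m\le2\sigma$, in both cases $\eta\le0.205\sigma$ and $\rho_0/d_0\le\eta/4.1$.

Choose $z^*\in\cT$ with $r=\max_i\|z_i(0)-z_i^*\|\le\eta d_0/4.05$. The signed angle $\chi_i$ from $e_i^*$ to $e_i(0)$ satisfies
\[
|\chi_i|\le\arcsin(2r/d_0)\le2.02\,r/d_0<\eta/2 .
\]
Modulo $2\pi$, we have $\theta_i(0)=\theta_i^*+\chi_i-\chi_{i-1}$. The right side lies in $(0,2\pi)$, so the equality is exact. Hence $z(0)\in\cD$ and $\omega_0<\eta$.

(i) When $\omega<\eta$, we have $\sin(\theta_i/2)\ge\sigma-\eta/2\ge0.8975\sigma$. We may therefore take $v=1.12/\sigma$ and $\kappa=1$, which gives $\kappa'>1/2$. By Lemma~\ref{lem:V}, $2vV_0/\kappa'\le4v\Lambda\rho_0\le0.448d_0$. Theorem~\ref{thm:main} applies.

(ii) Here $\eta\le0.1025m$ and $m\le M$. When $\omega<\eta$, the angles $\theta_i$ and $\theta_i^*$ lie both in $(0,\pi)$ or both in $(\pi,2\pi)$. So \eqref{eq:Z} becomes $u_i=|\sin\theta_i|\,\sgn(\delta_i)$, and \eqref{eq:margin} holds with $\kappa=2(m-\eta)\ge1.79m$. The speed is at most $2|\cos(\theta_i/2)|\le M+\eta$, so we may take $v=1.11M$. Then $\Lambda v\eta\le0.46m$ and $\kappa'>m$. Also $2vV_0/\kappa'\le2.22M\Lambda\rho_0/m\le0.222d_0$. Theorem~\ref{thm:main} applies again.
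\end{IEEEproof}

\begin{remark}\label{rem:compare}
Since $\omega_0\le\frac12\sum_i|\delta_i(0)|$ and $V_0\le L_0\omega_0/4$, Theorem~\ref{thm:main} applies to \eqref{eq:Z} whenever no target angle is $\pi$ and the initial angle errors are small enough. It thus recovers \cite[Theorem 1]{zhao}.

The proof in \cite{zhao} gives $T\le\sum_i|\varepsilon_i(0)|/\kappa_0$, with a constant $\kappa_0\le4m^2\sin^2(\pi/n)/(nL_0)$, and requires this bound to be less than $d_0/4$. For a regular $n$-gon with spacing $d$, one has $\kappa_0=O(n^{-6}/d)$. Moving one vehicle a small distance $r$ along its bisector produces an error $|\varepsilon_i|$ of order $r/(nd)$. That time bound is then at least of order $n^5r$, and it applies only if $r=O(d/n^5)$.

For the same law and target, Theorem~\ref{thm:explicit}(ii) gives $T=O(n\rho_0)$ for $\rho_0$ up to order $d_0/n$. For law \eqref{eq:P}, part (i) gives $T\le17\rho_0$ whenever $\rho_0\le d_0\cos(\pi/n)/83$.
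\end{remark}

\subsection{Convergence from Every Convex Formation}
Call a formation \emph{convex} if $l_i>0$ and $\theta_i\in(0,\pi]$ for all $i$, and $\sum_i\theta_i=(n-2)\pi$. The target is convex if the formations in $\cT$ are. This definition fixes the clockwise orientation; the other orientation is its mirror image.

In a convex formation, $\phi_i$ is nonincreasing in $i$ and $\phi_{i+n}=\phi_i-2\pi$. As $p$ runs from $i$ to $i+n-1$, the numbers $(g_i^\perp)^\T e_p$ are therefore first nonpositive and then nonnegative. Their sum is zero, so
\begin{equation}\label{eq:support}
(g_i^\perp)^\T(z_j-z_i)=(g_i^\perp)^\T(z_j-z_{i+1})\le0\quad\text{for all }i,j.
\end{equation}
For a convex target, $2\cos(\theta_i^*/2)\le\pi-\theta_i^*$ gives $\Lambda\le2+2\pi$.

A formation can be close to $\cT$ in position and still have large angle errors, because some edges may be short. The next lemma shows that one of the two arcs in \eqref{eq:omegadot} is then short, so that $\omega$ decreases quickly.

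\begin{lemma}\label{lem:short}
Let $z$ and the target be convex, with $\omega>0$. Then $\omega\le2\pi$, and every top arc $A$ and bottom arc $B$ satisfy
\[
\omega\min\{L_A,L_B\}\le9\Lambda\rho(z).
\]
\end{lemma}
\begin{IEEEproof}
Fix $z^*\in\cT$, use it as the reference formation, and put $r=\max_i\|z_i-z_i^*\|$. It suffices to prove the bound with $r$ in place of $\rho(z)$. Let $\psi^+$ and $\psi^-$ be the maximum and the minimum of the $\psi_i$. Write $\langle x\rangle$ for the distance from $x$ to $2\pi\mathbb{Z}$.

Let $p$ be the last edge of $A$, and let $q$ be the first edge of $B$, with $p<q<p+n$. Put $\tau=\phi_q-\phi_{p+n}\ge0$ and $\tau^*=\phi_p^*-\phi_q^*\ge0$. Then
\begin{equation}\label{eq:tau}
\omega=\psi_p-\psi_q=2\pi-\tau-\tau^*\le2\pi .
\end{equation}

Lemma~\ref{lem:parts} with $\lambda=0$ and $\xi_i=z_i-z_i^*$ gives, for every $c$,
\[
|L_A\sin(\psi^+-c)+L_A^*\sin c|\le\Lambda r .
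\]
Let $\chi\in[-\pi,\pi]$ be congruent to $\psi^+$ modulo $2\pi$, and take $c=\sgn(\chi)\max\{0,|\chi|-\pi/2\}$. The two terms on the left cannot then have opposite signs. The same argument applies to $B$, so
\begin{equation}\label{eq:facet}
L_A\sin\big(\min\{\langle\psi^+\rangle,\pi/2\}\big)\le\Lambda r,\qquad
L_B\sin\big(\min\{\langle\psi^-\rangle,\pi/2\}\big)\le\Lambda r .
\end{equation}
On $[0,2\pi]$, concavity gives $\sin(\min\{\omega/2,\pi/4\})\ge\omega/9$. Hence \eqref{eq:facet} proves the claim if $\langle\psi^+\rangle$ or $\langle\psi^-\rangle$ is at least $\min\{\omega/2,\pi/4\}$.

In the remaining case, both are less than $\pi/4$ and $\langle\omega\rangle<\min\{\omega,\pi/2\}$. This forces $\omega>3\pi/2$, so $\tau+\tau^*<\pi/2$. Shift all $\phi_i$ by a multiple of $2\pi$ so that $|\psi^+|<\pi/4$. By \eqref{eq:tau},
\[
\psi^-+2\pi=\psi^++\tau+\tau^*\in(-\pi/4,3\pi/4).
\]
Since $\langle\psi^-\rangle<\pi/4$, this number is less than $\pi/4$. It follows that
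\begin{align*}
\phi_i+2\pi-\phi_p^*&\in[\psi^+,\psi^++\tau]\subset(-\pi/4,\pi/4)&&\text{for }q\le i\le p+n,\\
\phi_i^*-\phi_p^*&\in[-\tau^*,0]\subset(-\pi/2,0]&&\text{for }p<i<q.
\end{align*}
The second line gives $(g_p^*)^\T(z_q^*-z_{p+1}^*)\ge0$. The edges in the first line include $A$ and $B$, and their sum is $z_{p+1}-z_q$. Therefore
\[
\frac{L_A+L_B}{\sqrt2}\le(g_p^*)^\T(z_{p+1}-z_q)\le(g_p^*)^\T(z_{p+1}^*-z_q^*)+2r\le2r .
\]
Thus $\omega\min\{L_A,L_B\}\le2\sqrt2\,\pi r\le9\Lambda r$.
\end{IEEEproof}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass} hold, and let the target and $z(0)$ be convex. Under law \eqref{eq:O}, every solution exists for all $t\ge0$, stays convex, and has speeds at most $v=1/\sigma$. Every distance $\|z_i-z_j\|$ is nondecreasing. The angle errors vanish for all $t\ge T$, where
\begin{equation}\label{eq:comp}
\frac{\rho_0}{v}\le T\le C(\sigma)\frac{\rho_0}{v},\qquad C(\sigma)=\Big(\frac{105}{\sigma}\Big)^{76/\sigma}.
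\end{equation}
In addition,
\begin{equation}\label{eq:extra}
T\le\frac{\sigma L_0}{2\pi}\big(e^{\pi\omega_0/(2\sigma)}-1\big),\qquad\text{and}\qquad
T\le\frac{\Lambda\rho_0}{1-\Lambda\omega_0/\sigma}\quad\text{if }\Lambda\omega_0<\sigma .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:dyn},
\[
\dot\delta_i=\frac{u_{i+1}-u_i}{l_i}+\frac{u_{i-1}-u_i}{l_{i-1}} .
\]
All inputs lie in $[0,1]$. If $\delta_i>0$, then $u_i=1$ and $\dot\delta_i\le0$. If $\delta_i<0$, then $u_i=0$ and $\dot\delta_i\ge0$. So $\theta_i(t)$ stays between $\theta_i(0)$ and $\theta_i^*$, and the formation stays convex. A vehicle moves only if $\theta_i^*\le\theta_i\le\pi$, so its speed is at most $1/\sigma$.

The vector $b_i$ is a positive combination of $g_{i-1}^\perp$ and $g_i^\perp$. By \eqref{eq:support}, $b_i^\T(z_i-z_j)\ge0$ for all $j$. Hence
\[
\frac12\frac d{dt}\|z_i-z_j\|^2=u_ib_i^\T(z_i-z_j)+u_jb_j^\T(z_j-z_i)\ge0 .
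\]
On bounded time intervals the solution therefore stays in a compact subset of $\cD$, so it exists for all $t\ge0$. By Lemma~\ref{lem:omega}, it never leaves $\cT$ after reaching it. We may assume $\omega_0>0$.

From \eqref{eq:dyn} we get $\dot L=2\sum_iu_i\cot(\theta_i/2)\le2\sum_i\cot(\theta_i^*/2)\le2\pi/\sigma$. While $\omega>0$, inequality \eqref{eq:omegadot} gives
\[
\dot\omega\le-\frac4L\le-\frac4{L_0+2\pi t/\sigma}.
\]
Integration proves the first bound in \eqref{eq:extra}. If $\Lambda\omega_0<\sigma$, Lemma~\ref{lem:Vdot} gives $\dot V\le-(1-\Lambda\omega_0/\sigma)$ while $V>0$. With $V_0\le\Lambda\rho_0$, this proves the second bound.

It remains to prove the upper bound in \eqref{eq:comp}. Lemma~\ref{lem:short} shows that $\rho_0>0$. The speed limit gives $\rho(z(t))\le\rho_0+vt$. Lemmas~\ref{lem:omega} and~\ref{lem:short} then yield
\[
\dot\omega\le-\frac{\omega}{9\Lambda(\rho_0+vt)},\qquad\text{so}\qquad
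\omega(t)\le2\pi\Big(1+\frac{vt}{\rho_0}\Big)^{-1/(9\Lambda v)} .
\]
Put $N=(4\pi\Lambda v)^{9\Lambda v}$ and $t_1=(N-1)\rho_0/v$. Then $\Lambda\omega(t_1)\le\sigma/2$ and $\rho(z(t_1))\le N\rho_0$. Applying the second bound in \eqref{eq:extra} from time $t_1$ gives
\[
vT\le vt_1+2\Lambda vN\rho_0\le(1+2\Lambda v)N\rho_0 .
\]
Since $\Lambda\le2+2\pi$, we have $N\le(105/\sigma)^{75/\sigma}$ and $1+2\Lambda v\le18/\sigma\le(105/\sigma)^{1/\sigma}$. This proves \eqref{eq:comp}.
\end{IEEEproof}

\begin{remark}
Regular polygons have $\sigma\ge1/2$, so one constant in \eqref{eq:comp} serves all of them. The value of $C(\sigma)$ is not meant for design; its point is that it does not depend on $n$ or on $z(0)$. For small $\omega_0$, the ratio obtained from \eqref{eq:extra} is close to $\Lambda/\sigma$, however short the edges are.

Some dependence on $\sigma$ is unavoidable for any controller that never decreases a distance. Start from an equilateral triangle with unit sides, and let the target be isosceles with a small apex angle. Then $\rho_0\le1$, because $\cT$ contains arbitrarily small triangles. If no distance decreases, the legs must grow to length at least $1/(2\sigma)$. Hence $vT/\rho_0\ge1/(4\sigma)-1/2$.
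\end{remark}

\subsection{Formation Behavior}
Up to time $T$, each vehicle travels a distance of at most $vT$. The ratios in Theorems~\ref{thm:explicit} and~\ref{thm:convex} therefore also compare the longest path traveled with the least possible value $\rho_0$.

After time $T$, all $\psi_i$ coincide. Summing the first equation of \eqref{eq:dyn} over the ring shows that their common derivative is zero, so all $u_i$ are equal. Under law \eqref{eq:P} we have $u_1=0$. Every solution then stops at time $T$, and the distance bound of Theorem~\ref{thm:explicit} holds for all time.

Under laws \eqref{eq:Z} and \eqref{eq:O}, rest is the only continuation that obeys the law with its stated value $u_i=0$ at zero error. The inclusions also allow a common nonzero input, which shifts every edge parallel to itself. This is why the distance bounds in Theorems~\ref{thm:main} and~\ref{thm:explicit} are stated on $[0,T]$. In Theorem~\ref{thm:convex}, such a motion can only expand the formation.

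\section{Sharpness Examples}\label{sec:examples}
The first result identifies the settling time to first order in two cases. It also shows that the factor $\Lambda$ has the right order for laws \eqref{eq:P} and \eqref{eq:O}.

\begin{proposition}
Let $z^*\in\cT$ have distinct positions, and let $z(0)\notin\cT$ tend to $z^*$.
\begin{enumerate}[(i)]
\item Under law \eqref{eq:O}, $T/V_0\to1$. Under law \eqref{eq:Z}, $T/V_0\to1/(2m)$, provided that $|\sin\theta_i^*|=m>0$ for all $i$.
\item Under laws \eqref{eq:P} and \eqref{eq:O}, $\limsup T/\rho_0\ge(\Lambda-6)/6$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We have $\omega_0\to0$, $V_0\to0$ and $d_0\to d(z^*)>0$, so Theorem~\ref{thm:main} applies with arbitrarily small $\eta$. The pair $(\kappa,\bar\kappa)$ can be taken to be $(1,1)$ for \eqref{eq:O} and $(1,2)$ for \eqref{eq:P}. For \eqref{eq:Z}, under the hypothesis in (i), it can be taken to be $(2m-2\eta,2m+2\eta)$. This proves (i).

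For (ii), assume $\Lambda>6$ and use $z^*$ as the reference formation. No edge is longer than half the perimeter, so some arc $A$ has $\lambda=L_A^*/L^*\in[1/3,2/3]$. Let $w_i^0$ be the vectors of Lemma~\ref{lem:parts} at $c=0$. By \eqref{eq:w}, $\sum_i\|w_i^0\|\ge(\Lambda-6)/3$. Displace each $z_i^*$ by $r$ in the direction of $w_i^0$, leaving it fixed if $w_i^0=0$. Then $\rho_0\le r$, and $c\to0$ as $r\to0$. The identity in \eqref{eq:FA} gives $V_0\ge r(\sum_i\|w_i^0\|-o(1))$. Finally, $T\ge V_0/(2+o(1))$ by Theorem~\ref{thm:main}(iii).
\end{IEEEproof}

The second result shows that the original law cannot tolerate a fixed fraction of the spacing, even for nearly regular convex targets.

\begin{proposition}
For every large even $n$, there are a convex target with $m\ge1/n$ and $\sigma\ge1/2$, and an initial formation with $d_0\ge1/2$ and $\rho_0=O(1/n)$, with the following property. Law \eqref{eq:Z} has a solution along which the errors $\varepsilon_i$ are constant and not all zero, and which ends in a collision.
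\end{proposition}
\begin{IEEEproof}
Let $\beta=2\pi/(n-6)$. Set $\pi-\theta_i^*=\beta/4$ for $i\equiv1,2,4,5\pmod{n/2}$, and $\pi-\theta_i^*=\beta$ otherwise. These exterior angles have period $n/2$ and sum to $2\pi$. Unit edges therefore close up to a convex formation $z^*$. Here $m=\sin(\beta/4)\ge1/n$ and $\sigma=\cos(\beta/2)$.

Any two vertices of $z^*$ are joined by an arc whose directions span at most $\pi$. Projecting this arc on its middle direction shows that $d(z^*)\ge\cos(\beta/2)$.

Relative to the chord from $z_1^*$ to $z_5^*$, edges $1,\dots,4$ have directions $3\beta/4,\ \beta/2,\ -\beta/2,\ -3\beta/4$. Replace them by edges with directions $\beta/4,\ -\beta/2,\ \beta/2,\ -\beta/4$ and common length
\[
\frac{\cos(3\beta/4)+\cos(\beta/2)}{\cos(\beta/4)+\cos(\beta/2)} .
\]
The chord is unchanged. Do the same on the opposite side of the polygon. Six vehicles move, each by $O(1/n)$, so $\rho_0=O(1/n)$ and $d_0\ge1/2$ for large $n$.

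The eight vehicles with target exterior angle $\beta/4$ now have exterior angle $3\beta/4$. For them, $\varepsilon_i>0$ and $u_i=-\sin(3\beta/4)$. Every other vehicle has exterior angle $\pm\beta$, so $\varepsilon_i=0$ and any $u_i\in[-\sin\beta,\sin\beta]$ is allowed. Take $u_i=-\sin(3\beta/4)$ for all $i$. By \eqref{eq:dyn}, the angles stay constant and
\[
\dot L=-2\sin\frac{3\beta}4\Big(8\tan\frac{3\beta}8+(n-12)\tan\frac\beta2\Big)<0 .
\]
This rate is constant, so an edge collapses in finite time.
\end{IEEEproof}

Together with Theorem~\ref{thm:explicit}, this shows that, on these targets, the position error tolerated by all solutions of \eqref{eq:Z} has order exactly $d_0/n$. Law \eqref{eq:P} tolerates a fixed fraction of $d_0$.

\section{Conclusions}\label{sec:conclusion}
Near a target with no zero angle, a bearing-only sign law settles without collisions within a factor $O(\Lambda/\sigma)$ of the centralized minimum time. The same Lyapunov function gives an explicit region of attraction for the law of \cite{zhao}. Among convex formations of one orientation, a one-sided law converges from every initial formation, decreases no distance, and has a time ratio that depends only on the sharpest target angle.

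Two questions remain. The best ratio for the one-sided law lies between order $1/\sigma$ and $C(\sigma)$, and this gap is wide. Also, the factor $\Lambda$ is necessary for laws \eqref{eq:P} and \eqref{eq:O}, but we do not know whether a memoryless bearing-only law that leaves the bisectors can avoid it.

\end{document}
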